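# The exact penalty for consistent basis selection when log-spline knots are sample quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]$ is estimated by log-splines of degree $d\ge1$ with knots at equally spaced sample quantiles. The dimension is chosen by maximizing the log-likelihood minus $c_n$ times the dimension, where $c_n=o(n)$. We assume that the log density is a spline with knots at its own $K$-quantiles, and we show that the sampling error of the knots does not disappear from the criterion. The likelihood ratio converges to a weighted sum of chi-square variables, and the weights define an explicit constant $c^*(f)$. Selection is strongly consistent if $\liminf c_n/\log\log n>c^*(f)$, and it is not if $\limsup c_n/\log\log n<c^*(f)$. If $c_n\to\infty$, the error probability is $\exp\{-(1+o(1))c_n/c^*(f)\}$. For every $K\ge2$ the constant is unbounded in $f$. Hence no Hannan–Quinn criterion is strongly consistent for all such densities, and the error of BIC can decay as an arbitrarily small power of $n$. The search may extend to $n/(d+2)$ knot intervals.

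JEL classification: C14

Keywords: non-parametric density estimation; B-splines; order statistics; information criteria.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and positive density $f$ on $[0,1]$. A log-spline estimate of $f$ has the form $e^S/\int e^S$, where the spline $S$ is fitted by maximum likelihood. Dias and Garcia (2006) choose the number of basis functions by subtracting $c_n$ times the dimension from the maximized log-likelihood. They assume that one of the candidate models is true, and they study consistency and the probability of a wrong choice.

Their basis functions are fixed. In applications, however, knots are commonly placed at order statistics; see, for example, Kooperberg and Stone (1991). We ask what becomes of the selection theory under the simplest such rule, equally spaced sample quantiles.

One might expect no change, since random cell boundaries leave the limit laws of chi-square statistics unaltered (Moore, 1971). But a knot that is misplaced by $n^{-1/2}$ perturbs the log density by the same order, and this costs the true model an amount of likelihood of order one. A larger model recovers part of that loss, and the criterion reads the recovery as evidence in its favour.

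For fixed models much is known. Hannan and Quinn (1979) found the $\log\log n$ threshold for autoregressions, with a constant that does not depend on the true parameter. Haughton (1988) proved consistency of BIC for exponential families. Nishii (1988) showed that $c_n/\log\log n\to\infty$, $c_n=o(n)$ suffices for strong consistency among finitely many regular models, even misspecified ones. Csiszár and Shields (2000) for Markov chains, and Gassiat and van Handel (2013) for nested families, removed the prior bound on the order. Chambaz (2006) studied error exponents. Stone (1990) developed log-spline asymptotics for non-random knots whose number grows more slowly than $\sqrt n$.

The closest precedent for our limit law is the weighted chi-square distribution that arises when a preliminary estimate is inserted in a test statistic (Chernoff and Lehmann, 1954; Liang and Self, 1996). That mechanism is theirs. Here we identify the weights for sample-quantile knots and derive from them the exact penalty threshold and the exact error exponent. We then show that neither can be bounded independently of $f$. We know of no earlier result of this kind for data-dependent knots.

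Like Dias and Garcia, we assume a true model: $\log f$ is a spline whose knots are equally spaced population quantiles. Other densities, and histograms ($d=0$), are not treated.

Section 2 sets up the problem and lists the results we use. Section 3 gives the limit law and the threshold, Section 4 the error probabilities, and Section 5 two examples. All proofs are in the Appendix.

## 2 Previous results

Fix $d\ge1$. A spline is a $C^{d-1}$ piecewise polynomial of degree at most $d$ on $[0,1]$. Let $\mathcal S_\ell$ and $\hat{\mathcal S}_\ell$ be the spline spaces with interior knots

$$\tau_{\ell,k}=F^{-1}(k/\ell)\quad\text{and}\quad\hat\tau_{\ell,k}=X_{(\lceil nk/\ell\rceil)},\qquad k=1,\dots,\ell-1,$$

respectively. Both have dimension $\ell+d$. Put

$$Z_n(\ell)=\sup_{S\in\hat{\mathcal S}_\ell}\Big\{\frac1n\sum_{i=1}^nS(X_i)-\log\int e^S\Big\},\qquad \mathrm{LP}(n,\ell)=nZ_n(\ell)-c_n\ell,$$

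with $c_n>0$. Let $\hat K$ be the smallest maximizer of $\mathrm{LP}(n,\ell)$ over $1\le\ell\le L_n$. Throughout, $L_n$ is any sequence with $L_n\to\infty$ and $L_n\le n/(d+2)$.

**Assumption (A).** The density $f$ is positive and $\log f\in\mathcal S_\ell$ for some $\ell$.

The smallest such $\ell$ is the *true order* $K$. With $\xi_j=F^{-1}(j/K)$ we have

$$\log f(x)=p_0(x)+\sum_{j=1}^{K-1}J_j\frac{(x-\xi_j)_+^d}{d!},\tag{2.1}$$

where $p_0$ is a polynomial of degree at most $d$. The space $\mathcal S_\ell$ contains $\log f$ exactly when $\ell j/K$ is an integer for every $j$ with $J_j\ne0$. By minimality of $K$, this happens exactly when $K$ divides $\ell$.

We write $Pg=\int gf$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. Let $P_n$ and $F_n$ be the empirical measure and distribution function, and put $\nu_n=P_n-P$ and $\Delta_n=F_n-F$. The following facts are standard.

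**(F1)** We have $\mathbb P(\|\Delta_n\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990). Almost surely, $\|\Delta_n\|_\infty\le(\log\log n/n)^{1/2}$ for all large $n$ (Shorack and Wellner, 1986, Chapter 13).

**(F2)** Let $V_n$ be the mean of $n$ i.i.d. bounded centred vectors whose covariance matrix has largest eigenvalue $\lambda>0$. Then $\limsup n|V_n|^2/(2\log\log n)=\lambda$ almost surely. If $c_n\to\infty$, $c_n/n\to0$ and $x>0$, then
$$c_n^{-1}\log\mathbb P(n|V_n|^2/2>xc_n)\to-x/\lambda$$
(Dembo and Zeitouni, 1998, Theorem 3.7.1).

**(F3)** Let $W_n=\sup_g|n\nu_ng|$, over a countable class with $Pg^2\le1$ and $|g|\le b$. For a universal constant $C$ and all $x>0$,
$$\mathbb P\Big(\max_{n\le N}W_n>C(\mathbb EW_N+\sqrt{Nx}+bx)\Big)\le9e^{-x}.$$
This combines Talagrand's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 12) with the maximal inequality of Montgomery-Smith (1993).

**(F4)** For arbitrary knots, the B-splines $N_i$ are non-negative and unimodal, they sum to one, and
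$$\sum_i\beta_i^2\,|\operatorname{supp}N_i|\le C\int\Big(\sum_i\beta_iN_i\Big)^2.$$
There is also a linear map $Q$ into the spline space with $\|Qg\|_\infty\le C\|g\|_\infty$ and the following property: $Qg=g$ on a knot interval whenever $g$ is a single polynomial of degree at most $d$ on that interval and the $d$ intervals on either side. Here $C$ depends only on $d$ (DeVore and Lorentz, 1993, Chapter 5).

**(F5)** If $p$ has degree at most $d$ and $\max_{[0,1]}|p|=1$, then $|p'|\le2d^2$ on $[0,1]$, and $\{x\in[0,1]:|p(x)|\le s\}$ has measure at most $4s^{1/d}$. These are the Markov and Remez inequalities (Borwein and Erdélyi, 1995, Section 5.1).

## 3 Main results

For $1\le j<K$ define

$$a_j=\frac{J_j}{f(\xi_j)},\qquad h_j(x)=\frac{(x-\xi_j)_+^{d-1}}{(d-1)!},\qquad\chi_j=1_{[0,\xi_j]}-\frac jK,$$

where $h_j=1_{(\xi_j,1]}$ if $d=1$. The effect of estimating the knots is carried by the operator

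$$Bg=\sum_{j=1}^{K-1}a_j\langle g,\chi_j\rangle h_j,\qquad g\in L^2(f).$$

Indeed, perturbing $f$ in a centred direction $g$ moves the $j$th quantile at rate $-\langle g,\chi_j\rangle/f(\xi_j)$, and moving that knot changes (2.1) at rate $-J_jh_j$.

Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal S_\ell$. For $\ell\in\{2K,3K,\dots\}$, let $\mathcal W_\ell=\mathcal S_\ell\ominus\mathcal S_K$, which has dimension $\ell-K$, and put

$$A_\ell=(\Pi_\ell-\Pi_K)(I-B).$$

Let $\lambda_{\ell,1}\ge\dots\ge\lambda_{\ell,\ell-K}\ge0$ be the eigenvalues of $A_\ell A_\ell^*$ on $\mathcal W_\ell$, and define

$$c^*(f)=\max_{\ell=2K,3K,\dots}\frac{\lambda_{\ell,1}}{\ell-K}.\tag{3.1}$$

The maximum is attained because $\lambda_{\ell,1}\le\|I-B\|^2$. Since $B^*$ has rank less than $K$, it annihilates a unit vector of $\mathcal W_\ell$. Hence

$$\lambda_{\ell,1}\ge1,\qquad c^*(f)\ge1/K.\tag{3.2}$$

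**Theorem 3.1** *Assume (A). For $\ell=2K,3K,\dots$,*

$$2n\{Z_n(\ell)-Z_n(K)\}\to\sum_{i=1}^{\ell-K}\lambda_{\ell,i}\,\zeta_i^2\quad\text{in distribution},$$

*where the $\zeta_i$ are independent standard normal variables. If $d\ge2$ and $K\ge2$, then $\lambda_{\ell,1}>1>\lambda_{\ell,\ell-K}$ for all large multiples $\ell$ of $K$, so the limit is not $\chi^2_{\ell-K}$.*

**Theorem 3.2** *Assume (A) and $c_n/n\to0$.*

*(i) If $\liminf c_n/\log\log n>c^*(f)$, then almost surely $\hat K=K$ for all large $n$.*

*(ii) If $\limsup c_n/\log\log n<c^*(f)$, then almost surely $\hat K>K$ infinitely often.*

**Theorem 3.3** *Assume (A) with $K\ge2$, and let $a=\max_j|a_j|$. There is $\kappa>0$, depending only on $d$ and $K$, such that*

$$\frac{\kappa\,a^2}{\|f\|_\infty^{4d+2}}-1\le c^*(f)\le\frac{(1+Ka)^2}{K}.$$

*For every $d\ge1$ and $K\ge2$, $c^*(f)$ is unbounded over the densities of true order $K$.*

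Theorems 3.2 and 3.3 give the following at once.

**Corollary 3.1** *Fix $d\ge1$ and $K\ge2$. Suppose that $c_n/n\to0$ and $c_n/\log\log n\to c\in[0,\infty]$. Then $\hat K$ is strongly consistent for every density satisfying (A) with true order $K$ if and only if $c=\infty$.*

**Remark:** If the population quantiles were known and used as knots, $B$ would be absent. All weights would equal one and (3.1) would equal $1/K$, so that any Hannan–Quinn constant above one would serve for every $f$. By (3.2), estimating the knots never lowers this threshold. By Theorem 3.3, it raises the threshold greatly when an active knot lies in a valley of the density. On the other hand, BIC remains strongly consistent, so the condition $c_n/\sqrt n\to\infty$ of Dias and Garcia (2006) is not needed here. We do not decide the boundary case $c_n\sim c^*(f)\log\log n$.

## 4 Rates of convergence

The same constant governs the probability of a wrong choice, over the whole range of weakly consistent penalties with $c_n=o(n)$.

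**Theorem 4.1** *Assume (A) and $c_n/n\to0$. Then $\mathbb P(\hat K=K)\to1$ if and only if $c_n\to\infty$. In that case*

$$\lim_{n\to\infty}\frac1{c_n}\log\mathbb P(\hat K\ne K)=-\frac1{c^*(f)}.$$

For $c_n=\log n$ the error probability is therefore $n^{-1/c^*(f)+o(1)}$. By Theorem 3.3 this exponent can be arbitrarily small, even for $K=2$. Theorem 4.1(ii) of Dias and Garcia (2006) states an overestimation bound for fixed bases whose exponent does not involve $f$. No such bound holds when the knots are sample quantiles.

## 5 Examples

**A peak and a valley.** Let $d=1$ and $f(x)\propto e^{b|2x-1|}$ with $b\ne0$. Then $K=2$, $\xi_1=1/2$ and $a_1=4(e^b-1)$. Since $h_1=1/2-\chi_1$ and $\|\chi_1\|^2=1/4$, every $w\in\mathcal W_\ell$ satisfies

$$\|(I-B^*)w\|^2=\|w\|^2+(2a_1+a_1^2/4)\langle w,\chi_1\rangle^2.$$

So $\ell-3$ weights equal one, and the remaining weight is

$$1+4(e^{2b}-1)\,\|(\Pi_\ell-\Pi_2)\chi_1\|^2.$$

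For a peak ($b<0$) this is at most one, and $c^*(f)=1/2$, as with known knots. For a valley ($b>0$) it is at least one. At $b=3$ the density varies only by a factor of about 20, yet evaluating the projection for $\ell=4$ gives a weight of about 13. The threshold is then above 6 instead of $1/2$.

**Any degree and any order.** Let $K\ge2$, $b\ge1$ and

$$f(x)\propto\exp\{b(\xi-x)_+^d+2b(x-\xi)_+^d\}.\tag{5.1}$$

By continuity we can choose $\xi\in(0,1)$ so that $F(\xi)=1/K$. Then (A) holds with true order $K$, and $J_1=b\,d!\,(2-(-1)^d)\ge b$.

The function $\log f$ is $2db$-Lipschitz, so $\|f\|_\infty\le2edb$. At one endpoint $\log f$ exceeds $\log f(\xi)$ by at least $2^{-d}b$, so $f(\xi)\le2edb\,e^{-2^{-d}b}$. The lower bound of Theorem 3.3 now gives

$$c^*(f)\ge\kappa'\,b^{-4d-2}\exp(2^{1-d}b)-1,\tag{5.2}$$

with $\kappa'>0$ depending only on $d$ and $K$. The threshold thus grows exponentially in $b$.

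## Appendix: Proofs

Unless stated otherwise, $C$ and $\kappa$ are positive constants that may depend on $d$ and $f$ and may change from line to line. Put

$$\Lambda_n(\ell)=nZ_n(\ell)-\sum_{i=1}^n\log f(X_i),\qquad\phi(v)=e^v-1-v.$$

Optimizing over an additive constant shows that

$$\Lambda_n(\ell)=n\sup\{\nu_nv-P\phi(v):v+\log f\in\hat{\mathcal S}_\ell\}.\tag{A.1}$$

We also use

$$(1+y)v\le e^v-1+y^2,\qquad y\ge-1,\ v\in\mathbb R,\tag{A.2}$$

which follows by maximizing over $v$ and using $\log(1+y)\le y$.

For $\ell=2K,3K,\dots$, fix an orthonormal basis $(e_i)$ of $\mathcal W_\ell$ and let

$$V_{n,\ell}=\big(\nu_n[(I-B^*)e_i]\big)_{i\le\ell-K}.$$

The functions $(I-B^*)e_i=A_\ell^*e_i$ are bounded and have mean zero. So $V_{n,\ell}$ is a mean of i.i.d. vectors whose covariance matrix has eigenvalues $\lambda_{\ell,i}$.

The first lemma treats a bounded set of candidates. The next two control all the others.

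**Lemma A.1** *Let $n^{-1/2}\le t_n\to0$ and $R\ge1$. There is a constant $C_R$ with the following property. For each $M\ge K$ and $\varepsilon>0$ there are $\kappa>0$ and events $\Omega_n$ such that, for large $n$, $\mathbb P(\Omega_n^c)\le e^{-\kappa nt_n}$ and on $\Omega_n\cap\{\|\Delta_n\|_\infty\le Rt_n\}$:*

*(a) $|\Lambda_n(K)|\le C_R\,nt_n^2$;*

*(b) $|\Lambda_n(\ell)-\Lambda_n(K)-n|V_{n,\ell}|^2/2|\le\varepsilon nt_n^2$ for the multiples $\ell$ of $K$ in $(K,M]$;*

*(c) $\Lambda_n(\ell)\le-\kappa n$ for the $\ell\le M$ that are not multiples of $K$.*

**Proof.** Let

$$\omega_n=\sup\{|\Delta_n(x)-\Delta_n(y)|:|F(x)-F(y)|\le2Rt_n\},\qquad\Omega_n=\{\omega_n\le\eta t_n\},$$

with $\eta>0$ small. Take a grid of mesh at most $\eta t_n/4$ in the $F$-scale. By monotonicity, $\omega_n$ exceeds by at most $\eta t_n/2$ the largest of $O(1/t_n)$ increments of $\Delta_n$ between grid points, each over an interval of mass at most $3Rt_n$. Bernstein's inequality and $nt_n\ge\sqrt n$ then give $\mathbb P(\Omega_n^c)\le e^{-\kappa nt_n}$ for large $n$.

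It suffices to prove (a)–(c), for large $n$, along every sequence of samples of distinct points with $\|\Delta_n\|_\infty\le Rt_n$ and $\omega_n=o(t_n)$. For if no $\eta$ worked, letting $\eta\to0$ would produce such a sequence violating them. We use repeatedly that $|\nu_ng|\le\|\Delta_n\|_\infty\mathrm{TV}(g)$, where $\mathrm{TV}$ is total variation.

Since $F_n(\hat\tau_{\ell,k})=k/\ell+O(1/n)$, we have $|F(\hat\tau_{\ell,k})-k/\ell|\le2Rt_n$. Write $\hat\xi_j=\hat\tau_{K,j}$. The bound on $\omega_n$ and the continuity of $f$ give

$$\delta_j:=\hat\xi_j-\xi_j=-\frac{\nu_n\chi_j}{f(\xi_j)}+o(t_n).\tag{A.3}$$

Let $\mathbf b$ and $\hat{\mathbf b}$ be the truncated power bases of $\mathcal S_\ell$ and $\hat{\mathcal S}_\ell$. Then $\hat{\mathbf b}-\mathbf b$ tends to zero uniformly and in total variation.

We also use that if finite concave functions on a Euclidean space converge pointwise to a function with a unique maximizer, then their suprema converge to its maximum.

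Suppose first that $K$ does not divide $\ell$. With $v=\beta\cdot\hat{\mathbf b}-\log f$, the function of $\beta$ in (A.1) converges to $-P\phi(\beta\cdot\mathbf b-\log f)$. This limit is strictly concave and tends to $-\infty$ as $|\beta|\to\infty$. Its maximum is negative because $\log f\notin\mathcal S_\ell$. This proves (c).

Now let $K$ divide $\ell$. Then the $\hat\xi_j$ are knots of $\hat{\mathcal S}_\ell$. Replacing $\xi_j$ by $\hat\xi_j$ in (2.1) gives an element $\log f+t_nu_n$ of $\hat{\mathcal S}_\ell$, where

$$u_n(x)=-\sum_jJ_j\frac{\delta_j}{t_n}\int_0^1h_j(x-s\delta_j)\,ds.$$

Pass to a subsequence along which $\nu_ng/t_n$ converges, to $G(g)$ say, for all $g$ in the span of $\mathcal S_\ell$, the $h_j$ and the $\chi_j$. Put $U=\sum_ja_jG(\chi_j)h_j$. By (A.3), $u_n\to U$ boundedly and almost everywhere.

Moreover, $\nu_n[h_j(\cdot-s\delta_j)-h_j]=o(t_n)$ uniformly in $s\in[0,1]$. For $d=1$ this is the bound on $\omega_n$. For $d\ge2$ the function in brackets has total variation $O(t_n)$. Hence $\nu_nu_n/t_n\to G(U)$.

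In (A.1) write $v=t_n(u_n+\beta\cdot\hat{\mathbf b})$. For each $\beta$,

$$t_n^{-2}\{\nu_nv-P\phi(v)\}\to G(U+\beta\cdot\mathbf b)-\tfrac12\|U+\beta\cdot\mathbf b\|^2.$$

The suprema converge as well. So for any orthonormal basis $(e)$ of $\mathcal S_\ell$,

$$\frac{\Lambda_n(\ell)}{nt_n^2}\to G(U)-\tfrac12\|U\|^2+\tfrac12\sum_e\{G(e)-\langle U,e\rangle\}^2.$$

Since $|G(g)|\le R\,\mathrm{TV}(g)$, the limit for $\ell=K$ is bounded in terms of $R$ and $f$. This gives (a).

Finally, $\langle U,e\rangle=G(B^*e)$. Take a basis of $\mathcal S_K$ followed by the $e_i$, and subtract the limit for $K$ from the limit for $\ell$. The difference is $\frac12\sum_iG((I-B^*)e_i)^2$, which is also the limit of $|V_{n,\ell}|^2/(2t_n^2)$. This gives (b). ∎

**Lemma A.2** *There are $\theta>0$ and $C$ such that $\mathbb Ee^{\theta\Lambda_n(\ell)}\le C^\ell$ for all $n$ and all $1\le\ell\le n/(d+2)$.*

**Proof.** Let $I_1,\dots,I_\ell$ be the knot intervals of $\hat{\mathcal S}_\ell$, closed on the right. The interval $I_k$ contains a non-random number $m_k\ge d+2$ of observations. Put $\pi_k=\int_{I_k}f$. Allowing an unrelated polynomial on each interval gives

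$$\Lambda_n(\ell)\le\sum_km_k\log\frac{m_k}{n\pi_k}+\sum_kT_k,\qquad T_k=\sup_p\sum_{X_i\in I_k}\log\frac{e^{p(X_i)}}{f(X_i)/\pi_k},\tag{A.4}$$

where $p$ ranges over the polynomials of degree at most $d$ with $\int_{I_k}e^p=1$.

*Step 1: the first sum.* Write $\pi_k=\Gamma_k/\sum_i\Gamma_i$, where the $\Gamma_k$ are independent gamma variables with shapes $m_1,\dots,m_{\ell-1},m_\ell+1$. The first sum in (A.4) is non-negative and at most

$$\sum_k\{m_k\log(m_k/\Gamma_k)-m_k+\Gamma_k\}.$$

For a gamma variable of shape $m$ or $m+1$, the expectation of the exponential of half such a term equals $(2m/e)^{m/2}\Gamma(m/2)/\Gamma(m)$. This is bounded in $m$ by Stirling's formula. So the first sum has exponential moment of order $1/2$ at most $C^\ell$.

Given the knots, the $T_k$ are independent. It remains to bound their conditional exponential moments by a constant.

Rescale $I_k$ to $[0,1]$ and drop the index $k$. We then have points $Y_1,\dots,Y_{m-1}$, i.i.d. with a density $g$ satisfying $1/C\le g\le C$, and one fixed point $Y_m$. The fixed point is the right knot; in the last interval we condition on one observation instead. All constants below are uniform in $m$, $g$ and $Y_m$.

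*Step 2: a crude bound.* Let $\int_0^1e^p=1$, $w=\max p-p$ and $W=\max w$. By Markov's inequality, $w\le1$ on an interval of length at least $\kappa/(1+W)$. Hence $\max p\le C+\log(1+W)$.

From $Y_1,\dots,Y_{m-1}$ form $r=\lfloor(m-1)/(d+1)\rfloor\ge m/(2d+2)$ disjoint groups of $d+1$ points. Let $\gamma_i$ be the least distance between two points of group $i$. By Lagrange interpolation, the sum of $w$ over group $i$ is at least $W\gamma_i^d$. The inequality of arithmetic and geometric means then gives

$$\frac1m\sum_{i=1}^mw(Y_i)\ge W\gamma,\qquad\gamma:=\frac1{2d+2}\prod_{i=1}^r\gamma_i^{d/r}\le1.$$

Since $\log(1+W)-W\gamma\le\log(1/\gamma)$, we obtain

$$T\le Cm+C\sum_{i=1}^r\log(1/\gamma_i).$$

The $\gamma_i$ are independent and $\mathbb P(\gamma_i\le s)\le Cs$. So $\mathbb Ee^{\theta_0T}\le e^{Cm}$ for some $\theta_0>0$. By Jensen's inequality,

$$\mathbb Ee^{\theta T}\le e^{C\theta m/\theta_0},\qquad0<\theta\le\theta_0.\tag{A.5}$$

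*Step 3: a bound on a likely event.* In this step, norms and inner products are those of $L^2(g)$. Let $\rho$ be $\log g$ minus its projection on the polynomials of degree at most $d$. Then $\|\rho\|_\infty\le C_1$ for a constant $C_1\ge1$.

Let $z$ be the polynomial of degree at most $d$ such that

$$\langle z,p\rangle=\frac1m\sum_ip(Y_i)-\int pg$$

for all such polynomials $p$. An orthonormal basis of these polynomials is uniformly bounded. Hoeffding's inequality therefore gives $\mathbb P(m\|z\|^2>x)\le Ce^{-\kappa x}$. In particular, the event $E=\{\|z\|_\infty\le1/2\}$ satisfies $\mathbb P(E^c)\le Ce^{-\kappa m}$.

Put $\eta=1/(2C_1)$ and $y=z-\eta\rho$, so that $y\ge-1$ on $E$. Let $v=p-\log g$ with $\int e^p=1$. Since $v+\rho$ is a polynomial and $\rho$ is orthogonal to the polynomials,

$$\frac1m\sum_iv(Y_i)=\int(1+y)vg-\eta\|\rho\|^2-\frac1m\sum_i\rho(Y_i).$$

On $E$, (A.2) bounds the integral by $\|y\|^2=\|z\|^2+\eta^2\|\rho\|^2$. As $\eta\le1/2$, it follows that on $E$

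$$T\le m\|z\|^2+\Big\{-\sum_i\rho(Y_i)-\frac\eta2m\|\rho\|^2\Big\}.$$

For small $\theta$, both terms on the right have bounded exponential moments of order $\theta$. For the second term this follows from $\int e^{-\theta\rho}g\le e^{\theta^2\|\rho\|^2}$, valid when $\theta C_1\le1$. By the Cauchy–Schwarz inequality, $\mathbb E[e^{\theta T};E]\le C$ for small $\theta$.

By the same inequality and (A.5),

$$\mathbb E[e^{\theta T};E^c]\le Ce^{-\kappa m/2}e^{C\theta m/\theta_0}\le C$$

for small $\theta$. Together with Step 1 and (A.4), this proves the lemma. ∎

**Lemma A.3** *There is a constant $C$ such that, almost surely for all large $n$,*

$$\Lambda_n(\ell)\le C(\ell+\log\log n),\qquad K<\ell\le L_n.$$

**Proof.** By Lemma A.2, $\mathbb P(\Lambda_n(\ell)>C\ell)\le e^{-3\ell}$ for a suitable $C$. The Borel–Cantelli lemma then settles the range $\ell\ge\log n$.

Let $K<\ell<\log n$. By (F1), we may assume that $|F(\hat\tau_{\ell,k})-k/\ell|\le1/(4\ell)$ for all $k$ and all these $\ell$. Let $\mathcal V$ be the spline space whose knots are the $\hat\tau_{\ell,k}$ together with the $\xi_j$. It contains $\hat{\mathcal S}_\ell$ and $\log f$.

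The support of each B-spline $N_i$ of $\mathcal V$ contains two points of one of the families $\{0,\hat\tau_{\ell,k},1\}$ and $\{0,\xi_j,1\}$. Indeed, it contains either three breakpoints, since $d\ge1$, or an endpoint of $[0,1]$ and another breakpoint. So its length is at least $\kappa/\ell$. By (F4), every $v=\sum\beta_iN_i$ satisfies

$$\|v\|_\infty^2\le\sum_i\beta_i^2\le C\ell\|v\|^2.\tag{A.6}$$

Let $E_1,\dots,E_\ell$ be the knot intervals of $\mathcal S_\ell$. Put

$$O_k=\sup_{\text{intervals }D\subset E_k}|\nu_n(D)|,\qquad W_{n,\ell}=n\Big(\ell\sum_kO_k^2\Big)^{1/2}.$$

The upper level sets of $N_i$ are intervals and $0\le N_i\le1$. Hence $|\nu_nN_i|$ is at most the sum of the $O_k$ over those $E_k$ that meet its support. Each support meets boundedly many $E_k$, and each $E_k$ meets boundedly many supports. With (A.6), this gives $|\nu_nv|\le C\|v\|W_{n,\ell}/n$ for $v\in\mathcal V$.

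Let $z\in\mathcal V$ represent $\nu_n$ on $\mathcal V$. Then $\|z\|\le CW_{n,\ell}/n$, and (A.6) gives $\|z\|_\infty\le C\ell^{3/2}\|\Delta_n\|_\infty\le1$ for large $n$. By (A.2), every $v\in\mathcal V$ satisfies

$$\nu_nv-P\phi(v)=P\{(1+z)v-e^v+1\}\le\|z\|^2.$$

So (A.1) yields

$$\Lambda_n(\ell)\le CW_{n,\ell}^2/n.\tag{A.7}$$

Now $W_{n,\ell}$ is the supremum of $|n\nu_ng|$ over the functions $g=\sqrt\ell\sum_k\beta_k1_{D_k}$, with intervals $D_k\subset E_k$ and $\sum\beta_k^2\le1$. These satisfy $Pg^2\le1$ and $|g|\le\sqrt\ell$, and a countable subclass gives the same supremum.

The $O_k$ are identically distributed. Doob's inequality for the martingale $n\Delta_n(F^{-1}(t))/(1-t)$, $t\le1/\ell$, gives $\mathbb E(nO_k)^2\le32n/\ell$. Thus $\mathbb EW_{n,\ell}\le(32n\ell)^{1/2}$.

Apply (F3) with $N=2^j$ and $x=\ell+2\log j$, for $\ell\le j$. The exceptional probabilities are summable over $\ell$ and $j$. So almost surely, for large $n$, we have $W_{n,\ell}^2\le Cn(\ell+\log\log n)$ for all $K<\ell<\log n$. The lemma follows from (A.7). ∎

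**Proof of Theorem 3.1.** Apply Lemma A.1 with $t_n=n^{-1/2}$ and $R$ arbitrarily large. By (F1),

$$2\{\Lambda_n(\ell)-\Lambda_n(K)\}=n|V_{n,\ell}|^2+o_P(1).$$

The central limit theorem gives the limit law.

Let $d\ge2$ and $K\ge2$, and choose $j$ with $a_j\ne0$. The functions $h_i$ and $\chi_i$ are linearly independent modulo $\mathcal S_K$. This is because $\chi_i$ jumps at $\xi_i$, while $h_i$ is continuous and its derivative of order $d-1$ jumps there.

So for any real $s$ there is $w\perp\mathcal S_K$ with $\langle w,h_j\rangle=1$, $\langle w,h_i\rangle=0$ for $i\ne j$, and $\langle w,\chi_j\rangle=s$. For this $w$,

$$\|(I-B^*)w\|^2-\|w\|^2=a_j^2\|\chi_j\|^2-2a_js,$$

which takes both signs as $s$ varies. Since $\Pi_\ell w\in\mathcal W_\ell$ and $\Pi_\ell w\to w$, both signs occur on $\mathcal W_\ell$ for all large multiples $\ell$ of $K$. Hence $\lambda_{\ell,1}>1>\lambda_{\ell,\ell-K}$. ∎

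**Proof of Theorem 3.2.** Apply Lemma A.1 with $t_n=(\log\log n/n)^{1/2}$ and $R=1$. By (F1) and the Borel–Cantelli lemma, its conclusions hold almost surely for large $n$, for every $M$ and every rational $\varepsilon$.

By (a), (c) and $c_n=o(n)$, each fixed $\ell$ that is not a multiple of $K$ eventually has $\mathrm{LP}(n,\ell)<\mathrm{LP}(n,K)$. This includes every $\ell<K$. By (b) and (F2), for $\ell=2K,3K,\dots$,

$$\limsup_{n\to\infty}\frac{\Lambda_n(\ell)-\Lambda_n(K)}{\log\log n}=\lambda_{\ell,1}\quad\text{almost surely}.\tag{A.8}$$

For (ii), take $\ell$ attaining the maximum in (3.1). By (A.8), $\mathrm{LP}(n,\ell)>\mathrm{LP}(n,K)$ infinitely often. Smaller orders are eventually excluded, so $\hat K>K$ infinitely often.

For (i), (A.8) shows that each fixed multiple $\ell>K$ eventually has $\mathrm{LP}(n,\ell)<\mathrm{LP}(n,K)$. It remains to treat large $\ell$ uniformly. By (a) and Lemma A.3, eventually

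$$\Lambda_n(\ell)-\Lambda_n(K)\le C(\ell+\log\log n),\qquad K<\ell\le L_n.$$

By (3.2), $c_n\ge K^{-1}\log\log n$ for large $n$. So for a sufficiently large fixed $M$, the right side is eventually less than $c_n(\ell-K)$ for all $\ell>M$. ∎

**Proof of Theorem 3.3.** In this proof constants depend only on $d$ and $K$. The upper bound follows from $\|B\|\le Ka$ and $\ell-K\ge K$.

For the lower bound, choose $j$ with $|a_j|=a$ and put $H=\|f\|_\infty\ge1$. Let $D_-$ and $D_+$ be the knot intervals of $\mathcal S_K$ to the left and right of $\xi_j$. The function $g=K(1_{D_-}-1_{D_+})$ has $\|g\|^2=2K$, $\langle g,\chi_j\rangle=1$ and $\langle g,\chi_i\rangle=0$ for $i\ne j$. Hence $Bg=a_jh_j$, and

$$\lambda_{\ell,1}^{1/2}=\|A_\ell\|\ge\frac a{\sqrt{2K}}\|(\Pi_\ell-\Pi_K)h_j\|-1.\tag{A.9}$$

We first bound the distance from $h_j$ to $\mathcal S_K$. For $S\in\mathcal S_K$, the function $h_j-S$ is a polynomial on each of $D_-$ and $D_+$. The derivatives of order $d-1$ of these two polynomials differ by one at $\xi_j$. By Markov's inequality, one of them, say $p$ on $D$, has $\max_{[0,1]}|p|\ge\kappa$.

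The set $E=\{x\in D:f(x)\ge1/(2K)\}$ has probability at least $1/(2K)$. So its measure is at least $1/(2KH)$. By the Remez inequality, $|p|\ge\kappa H^{-d}$ on at least half of $E$. Integrating over that half,

$$\|h_j-\Pi_Kh_j\|^2\ge\kappa_1H^{-2d-1}.$$

Next let $\ell$ be a multiple of $K$, and let $Q$ be the operator of (F4) for $\mathcal S_\ell$. The function $h_j-Qh_j$ is bounded by $C$. It vanishes outside at most $2d$ knot intervals, each of probability $1/\ell$. Therefore

$$\|h_j-\Pi_\ell h_j\|^2\le C_2/\ell.$$

Take the least multiple $\ell\ge2K$ with $C_2/\ell\le\kappa_1H^{-2d-1}/2$. Then $\ell\le CH^{2d+1}$, and by Pythagoras' theorem $\|(\Pi_\ell-\Pi_K)h_j\|^2\ge\kappa_1H^{-2d-1}/2$. Now (A.9) gives $\lambda_{\ell,1}\ge\kappa a^2H^{-2d-1}-1$, and so

$$c^*(f)\ge\lambda_{\ell,1}/\ell\ge\kappa a^2H^{-4d-2}-1.$$

Applied to the densities (5.1), this bound gives (5.2). Unboundedness follows by letting $b\to\infty$. ∎

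**Proof of Theorem 4.1.** Suppose that $c_n$ is bounded along a subsequence. By Theorem 3.1 and (3.2), the probability that $\mathrm{LP}(n,2K)>\mathrm{LP}(n,K)$ stays away from zero along it. So $\hat K$ is not consistent.

Now let $c_n\to\infty$. Take $t_n=(c_n/n)^{1/2}$ and $R=\sqrt K$ in Lemma A.1. For given $M$ and $\varepsilon\in(0,1)$, let $\mathcal G_n=\Omega_n\cap\{\|\Delta_n\|_\infty\le Rt_n\}$. By (F1), and because $nt_n/c_n\to\infty$,

$$\mathbb P(\mathcal G_n^c)\le3e^{-2Kc_n}\tag{A.10}$$

for large $n$. Note that $1/c^*(f)\le K<2K$.

*Upper bound.* On $\mathcal G_n$, the event $\hat K=\ell$ implies $\Lambda_n(\ell)\ge c_n(\ell-K-C_R)$. By Lemma A.2,

$$\mathbb P(\hat K>M,\ \mathcal G_n)\le\sum_{\ell>M}C^\ell e^{-\theta c_n(\ell-K-C_R)}.$$

Since $C_R$ does not depend on $M$, we can fix $M$ so large that this sum is at most $e^{-2Kc_n}$ for large $n$.

On $\mathcal G_n$, parts (a) and (c) of Lemma A.1 exclude every $\ell\le M$ that is not a multiple of $K$. For a multiple $\ell\in(K,M]$, part (b) shows that $\hat K=\ell$ implies $n|V_{n,\ell}|^2/2\ge c_n(\ell-K-\varepsilon)$. By (F2), this event has probability at most

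$$\exp\{-c_n[(\ell-K-\varepsilon)/\lambda_{\ell,1}-o(1)]\}.$$

Sum over these finitely many $\ell$, add the two bounds of order $e^{-2Kc_n}$, and let $\varepsilon\to0$. This gives

$$\limsup c_n^{-1}\log\mathbb P(\hat K\ne K)\le-1/c^*(f).$$

*Lower bound.* Let $\ell$ attain the maximum in (3.1), and take $M\ge\ell$. On $\mathcal G_n$, the inequality $n|V_{n,\ell}|^2/2>c_n(\ell-K+\varepsilon)$ implies $\mathrm{LP}(n,\ell)>\mathrm{LP}(n,K)$. By (F2) and (A.10),

$$\mathbb P(\hat K\ne K)\ge\exp\Big\{-c_n\Big[\frac1{c^*(f)}+\frac\varepsilon{\lambda_{\ell,1}}+o(1)\Big]\Big\}-3e^{-2Kc_n}.$$

The last term is negligible, since $1/c^*(f)+\varepsilon/\lambda_{\ell,1}\le K+\varepsilon<2K$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*, Springer, New York.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

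Chambaz, A. (2006). Testing the order of a model, *Ann. Statist.* **34**: 1166–1203.

Chernoff, H. and Lehmann, E. L. (1954). The use of maximum likelihood estimates in $\chi^2$ tests for goodness of fit, *Ann. Math. Statist.* **25**: 579–586.

Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator, *Ann. Statist.* **28**: 1601–1619.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn, Springer, New York.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*, Springer, Berlin.

Dias, R. and Garcia, N. L. (2006). Consistent estimator for basis selection based on a proxy of the Kullback-Leibler distance, manuscript of 13 February 2006, Universidade Estadual de Campinas.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties, *IEEE Trans. Inform. Theory* **59**: 1115–1128.

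Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression, *J. Roy. Statist. Soc. B* **41**: 190–195.

Haughton, D. M. A. (1988). On the choice of a model to fit data from an exponential family, *Ann. Statist.* **16**: 342–355.

Kooperberg, C. and Stone, C. J. (1991). A study of logspline density estimation, *Comput. Statist. Data Anal.* **12**: 327–347.

Liang, K.-Y. and Self, S. G. (1996). On the asymptotic behaviour of the pseudolikelihood ratio test statistic, *J. Roy. Statist. Soc. B* **58**: 785–796.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* **18**: 1269–1283.

Montgomery-Smith, S. J. (1993). Comparison of sums of independent identically distributed random vectors, *Probab. Math. Statist.* **14**: 281–285.

Moore, D. S. (1971). A chi-square statistic with random cell boundaries, *Ann. Math. Statist.* **42**: 147–156.

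Nishii, R. (1988). Maximum likelihood principle and model selection when the true model is unspecified, *J. Multivariate Anal.* **27**: 392–403.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*, Wiley, New York.

Stone, C. J. (1990). Large-sample inference for log-spline models, *Ann. Statist.* **18**: 717–741.
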